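# MARKOV CHAINS WITH RARE TRANSITIONS UNDER NONMONOTONE COOLING SCHEDULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite Markov chains whose transition probabilities at time $t$ are of the order of fixed integer powers of a parameter $\epsilon_t$. For nonincreasing schedules $\{\epsilon_t\}$, a theorem of Tsitsiklis identifies the states that retain probability as $t\to\infty$. We give a necessary and sufficient condition on an arbitrary schedule for the same description to hold for all chains covered by that theorem. We then show that the theorem, and with it Hajek's criterion for simulated annealing with integer costs, survives infinitely many reheatings if their peaks are square summable. In particular, finite quadratic variation of the schedule suffices. Finite $p$-variation for all $p>2$ does not.

**1. Introduction.** This paper determines how far monotonicity of the cooling schedule can be relaxed in the convergence theory of algorithms of the simulated annealing type. Tsitsiklis [12] attaches to a chain with rare transitions a nested family of sets $R^0\supset R^1\supset\cdots$. He proves that if $\epsilon_t$ is nonincreasing and

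$$\sum_t\epsilon_t^{d}=\infty,\qquad \sum_t\epsilon_t^{d+1}<\infty, \tag{1.1}$$

then $R^d$ is the smallest set to which the chain converges in probability. He notes that it is enough to have $\epsilon_t\le C\epsilon_s$ for $t\ge s$, and that stronger oscillations can destroy convergence.

We find the exact condition on the schedule (Proposition 4.2). To leave a trap of depth $h$, the chain may have to make several rare moves, each before the previous one is undone. Heat is therefore useful only if it is sustained. The condition says that, for each $h\le d$, the times of sustained heat have positive lower density with respect to the weights $\epsilon_t^h$. A schedule satisfying it need not be nearly constant over even two consecutive steps, so the reduction to nearly stationary chains used in [12] is unavailable. Instead we measure time at depth $n$ by the clock $\sum\epsilon_t^n$. Upper bounds then come from Hölder's inequality, and lower bounds from a counting argument on nested blocks of time.

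In §2 we state the condition and carry out the counting argument. In §3 we estimate the transition probabilities, one clock after another. The characterization is proved in §4. In §5 we obtain the sharp threshold for reheating, apply it to simulated annealing, and compare our results with earlier work.

**2. Markov chains driven by an arbitrary schedule.** Let $S$ be a set of $N$ states. A *structure* is an array of exponents $\alpha_{ij}\in\{0,1,\dots,\infty\}$, $i,j\in S$, with a zero in each row. A *schedule* is any sequence $\epsilon_0,\epsilon_1,\dots$ in $(0,1)$. We consider Markov chains $\{X_t\}$ whose transition probabilities $q_{ij}(t)=P(X_{t+1}=j\mid X_t=i)$ satisfy

$$C_1\epsilon_t^{\alpha_{ij}}\le q_{ij}(t)\le C_2\epsilon_t^{\alpha_{ij}} \tag{2.1}$$

for some $C_1,C_2>0$, where $\epsilon^\infty=0$. We write $P_{s,i}$ for the law of the chain started at $i$ at time $s$.

An *interval* is a finite set of consecutive times. For a set of times $I$ let

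$$\mu_n(I)=\sum_{t\in I}\epsilon_t^n .$$

If $w_1,\dots,w_r\ge0$ have sum $w$, then

$$\prod_{l=1}^r\mu_{n+w_l}(I)\le \mu_n(I)^{r-1}\mu_{n+w}(I). \tag{2.2}$$

This is trivial for $w\in\{0,\infty\}$. Otherwise it follows from Hölder's inequality, which gives $\mu_{n+w_l}\le\mu_n^{1-w_l/w}\mu_{n+w}^{w_l/w}$.

We recall the hierarchy of [12]. The *length* of a path is the sum of the exponents of its steps. Let $V^0(i,j)$ be the least length of a path from $i$ to $j$ with at least one step, and let $R^{-1}=S$. Given $V^n$ on $R^{n-1}\times R^{n-1}$, let $R^n$ be the set of $i\in R^{n-1}$ for which $V^n(i,j)=0$ implies $V^n(j,i)=0$. For $i,j\in R^n$ put

$$V^{n+1}(i,j)=\min\sum_{l=1}^r\big(V^n(i_{l-1},i_l)-1\big)^+, \tag{2.3}$$

the minimum being over paths $i=i_0,\dots,i_r=j$ in $R^n$.

Each $V^n$ satisfies the triangle inequality. Thus the relation $V^n(i,j)=0$ is transitive, and every state of $R^{n-1}$ has a successor under it. On $R^n$ it is an equivalence relation, whose classes we call *$n$-classes*. The following facts are immediate.

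- (F1) If $i\in R^n$ and $j\in R^{n-1}$, then $V^n(i,j)=0$ exactly when $j$ belongs to the $n$-class of $i$.
- (F2) For each $i\in R^{n-1}$ there is $j\in R^n$ with $V^n(i,j)=0$.
- (F3) On $R^n$, the values of $V^n$ and $V^{n+1}$ depend only on the $n$-classes of their arguments. Each $(n+1)$-class is a union of $n$-classes.

The main theorem of [12] is stated under the following hypothesis.

*Assumption TRI.* We have $\alpha_{ik}\le\alpha_{ij}+\alpha_{jk}$ whenever one of $i,j,k$ lies in $R^0$.

We also treat a larger class. A structure is *aperiodic of index $M$* if, whenever $j\in R^0$, $V^0(i,j)<\infty$ and $m\ge M$, some path from $i$ to $j$ has exactly $m$ steps and length $V^0(i,j)$.

Under TRI we have $V^0(i,j)=\alpha_{ij}$ for $j\in R^0$, and in particular $\alpha_{jj}=0$. So the structure has index 1, and our sets $R^n$ are those produced by Algorithm II of [12]. More generally, if each 0-class contains a state with $\alpha_{ii}=0$, the structure has index $3N$, since a shortest path can be padded by a detour to such a state.

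We now state the condition on the schedule. Let $b\ge1$ be an integer and let $K\ge1$. A time $t$ is *$K$-sustained at level $b$* if it belongs to an interval $J$ such that

$$\mu_b(J)\le K,\qquad \#\{s\in J:\epsilon_s\ge\epsilon_t/K\}\ge \epsilon_t^{-b}/K. \tag{2.4}$$

Let $G(h,M,K)$ be the set of times $t$ that are $K$-sustained at every level $1\le b\le h-2$ and that satisfy $\epsilon_s\ge\epsilon_t/K$ whenever $|s-t|<M$. This set increases with $K$.

*Condition SUS$(h,M)$.* There is $K\ge1$ such that every interval $I$ with $\mu_h(I)\ge K$ satisfies
$$\mu_h\big(I\cap G(h,M,K)\big)\ge 1/K.$$

Every schedule satisfies SUS$(2,1)$. For a less trivial example, let $d\ge3$ and $\epsilon_t=\xi_t(t+2)^{-1/d}$ with $0<\xi_t\le1$. Suppose that among any $K$ consecutive times there is one with $\xi_t\ge1/K$; the other $\xi_t$ are arbitrary. Every large time with $\xi_t\ge 1/K$ is sustained, with a fixed constant, at each level $b\le d-2$: take for $J$ the $\lceil (t+2)^{b/d}\rceil$ times starting at $t$. These times carry a fixed fraction of the mass of long intervals, so SUS$(h,1)$ holds for $2\le h\le d$.

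For the rest of this section, fix $M$ and assume that $\epsilon_t\to0$ and $\sum_t\epsilon_t^d=\infty$. Choose $t_0$ such that $\epsilon_t\le1/(2M)$ for $t\ge t_0$. Cut $[t_0,\infty)$ into intervals of $M$ times, called *0-blocks*. For $1\le b\le d$, form the *$b$-blocks* by merging consecutive $(b-1)$-blocks from left to right, closing a block as soon as its $\mu_b$-mass reaches 1. By induction, every $b$-block $J$ satisfies

$$1\le\mu_b(J)\le2M,\qquad \mu_{b+1}(J)\le1. \tag{2.5}$$

Let $K,\eta>0$ be parameters, and let $\delta$ range over $\{2^{-1},2^{-2},\dots\}$. A 0-block is *$\delta$-hot* if $\epsilon_s\ge\delta/K$ throughout it. For $b\ge1$, a $b$-block is *$\delta$-hot* if it contains at least $\eta/\delta$ blocks of level $b-1$ that are $\delta$-hot. Let $\delta(J)$ be the largest $\delta$ for which $J$ is $\delta$-hot, or 0 if there is none. Since a hot block contains a hot 0-block, $\delta(J)\le K\max_{s\in J}\epsilon_s$.

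**LEMMA 2.1.** *Let $2\le h\le d$ and assume SUS$(h,M)$. There are $K,\eta,c,L^*>0$ such that every interval $I\subset[t_0,\infty)$ with $\mu_h(I)\ge L^*$ satisfies $\sum_J\delta(J)^2\ge c$, the sum being over the $(h-2)$-blocks contained in $I$.*

PROOF. Take an integer $K$ as in SUS$(h,M)$ and put $L^*=3K+9$. Choose adjacent intervals $I_1,I_2,I_3\subset I$, in this order, each of $\mu_h$-mass between $K+2$ and $K+3$. Let $I'$ be their union, and define

$$G_\delta=\{t\in I_2\cap G(h,M,K):\delta\le\epsilon_t<2\delta\},\qquad H_\delta=\{s\in I':\epsilon_s\ge\delta/K\}.$$

The hypothesis and the summation of a geometric series give, respectively,

$$\sum_\delta\delta^h|G_\delta|\ge\frac{2^{-h}}K,\qquad \sum_\delta\delta^h|H_\delta|\le2K^hL^*. \tag{2.6}$$

Fix $\delta$ and $1\le b\le h-2$, and let $\nu_b$ be the number of $b$-blocks that meet $G_\delta$. In each of them select one $t\in G_\delta$, together with an interval $J_t\ni t$ satisfying (2.4). Since $\mu_h(J_t)\le K$, we have $J_t\subset I'$. Hence $J_t$ contains at least $(2\delta)^{-b}/K$ points of $H_\delta$. By (2.5), $J_t$ meets at most $K+2$ blocks of level $b$, so no time lies in more than $2K+3$ of the selected intervals. Therefore

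$$\nu_b\le(2K+3)K(2\delta)^b|H_\delta|.$$

Call $t\in G_\delta$ *lost* if its $(h-2)$-block is not $\delta$-hot. The 0-block of any $t\in G_\delta$ is $\delta$-hot. So a lost time lies, for some $1\le b\le h-2$, in a $\delta$-hot $(b-1)$-block within a $b$-block that is not $\delta$-hot. By (2.5), a block of level $a$ contains at most $2M\delta^{-a}$ points of $G_\delta$. The number of lost times is thus at most

$$\sum_{b=1}^{h-2}\nu_b\cdot\frac\eta\delta\cdot2M\delta^{1-b}\le C\eta|H_\delta|,$$

where $C$ depends only on $h,K,M$.

By (2.6), we can choose $\eta$ so small that the times which are not lost contribute at least $2^{-h-1}/K$ to $\sum_\delta\delta^h|G_\delta|$. Their $(h-2)$-blocks lie in $I'$, because these blocks have $\mu_h$-mass at most 1. Consequently

$$\frac{2^{-h-1}}K\le\sum_J\ \sum_{\delta\le\delta(J)}\delta^h\cdot2M\delta^{2-h}\le4M\sum_J\delta(J)^2.\qquad\blacksquare$$

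**3. Estimates on successively slower clocks.** Throughout this section we assume that the structure is aperiodic of index $M$, that $\epsilon_t\to0$ and $\sum_t\epsilon_t^d=\infty$, and that SUS$(h,M)$ holds for $2\le h\le d$.

The positive constants $c,C$ may change from line to line. They may depend on the structure, the schedule, $d,M,C_1,C_2$, and any bound $L'$ named in a statement. A statement holds for *late* intervals if it holds for all intervals that begin after some time depending on the same data.

For $i,j\in R^n$ and $u<v$, define

$$k^n_{ij}(u,v)=P_{u,i}\big(X_v=j,\text{ and no visit to }R^n\text{ strictly between }u\text{ and }v\big).$$

In particular, $k^{-1}_{ij}(u,v)$ equals $q_{ij}(u)$ if $v=u+1$ and vanishes otherwise.

**PROPOSITION 3.1.** *For $0\le n\le d$ there are $L_n\ge1$ and $\lambda_n>0$ such that the following hold for late intervals $[s,t)$.*

$(\mathrm I_n)$ *Fix any $L'$. If $i\in R^{n-1}$, $j\in R^n$, $V^n(i,j)=0$ and $L_n\le\mu_n[s,t)\le L'$, then $P_{s,i}(X_t=j)\ge c$.*

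$(\mathrm{II}_n)$ *For every $i\in S$, $\ P_{s,i}(X_u\notin R^n\text{ for all }u\in[s,t])\le Ce^{-c\mu_n[s,t)}$.*

$(\mathrm{III}_n)$ *If $i$ and $j$ lie in different $n$-classes, then*
$$\sum_{s\le u<v\le t}k^n_{ij}(u,v)\,e^{\lambda_n\mu_n[u,v)}\le C\mu_{n+V^n(i,j)}[s,t).$$

$(\mathrm{IV}_n)$ *If $i\in R^n$, then $P_{s,i}(X_t\notin R^n)\le C\max_{s\le u<t}\epsilon_u$.*

By the strong Markov property, $(\mathrm{II}_n)$ and $(\mathrm{IV}_n)$ together give, for every $i\in S$,

$$P_{s,i}(X_t\notin R^n)\le Ce^{-c\mu_n[s,t)}+C\max_{s\le u<t}\epsilon_u. \tag{3.1}$$

The proposition is proved by induction on $n$. The steps are the following four lemmas.

**LEMMA 3.1.** *Assume $(\mathrm{II}_n)$ and, if $n\ge1$, also $(\mathrm{III}_{n-1})$ and $(\mathrm{IV}_{n-1})$. Then $(\mathrm{III}_n)$ and $(\mathrm{IV}_n)$ hold.*

PROOF. Regard the singletons as $(-1)$-classes. For $x,y$ in different $(n-1)$-classes, put $w(x,y)=V^{n-1}(x,y)-1$ if $n\ge1$, and $w(x,y)=\alpha_{xy}$ if $n=0$. Choose $\lambda>0$ no larger than the rate $c$ in $(\mathrm{II}_n)$ and, if $n\ge1$, no larger than $\lambda_{n-1}$. Let
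$$\tilde k_{xy}(u,v)=k^{n-1}_{xy}(u,v)e^{\lambda\mu_n[u,v)}.$$
By $(\mathrm{III}_{n-1})$, or by (2.1) if $n=0$, late intervals satisfy

$$\sum_{s\le u<v\le t}\tilde k_{xy}(u,v)\le C\mu_{n+w(x,y)}[s,t). \tag{3.2}$$

Let $i,j$ lie in different $n$-classes, and consider a trajectory counted in $k^n_{ij}(u,v)$. We erase its loops as follows. Start with $u_1=u$. Given $u_l$, let $v_l$ be the time of the next visit to $R^{n-1}$, and put $x_l=X_{u_l}$ and $y_l=X_{v_l}$. If $v_l=v$, stop and set $r=l$. Otherwise $y_l\notin R^n$, and we let $u_{l+1}\ge v_l$ be the last time before $v$ at which the trajectory is in the $(n-1)$-class of $y_l$.

The $(n-1)$-classes of $x_1,y_1,y_2,\dots,y_r$ are distinct, so $r\le N$. By the definition of $V^n$ we have $\sum_lw(x_l,y_l)\ge V^n(i,j)$. The trajectory avoids $R^n$ on each $[v_l,u_{l+1}]$. The Markov property and $(\mathrm{II}_n)$ therefore give

$$k^n_{ij}(u,v)\le Ce^{-\lambda\mu_n[u,v)}\sum\prod_{l=1}^r\tilde k_{x_ly_l}(u_l,v_l),$$

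where the sum is over all possible sequences of states and intermediate times. The number of state sequences is bounded.

Cut $[s,t)$ into consecutive intervals $I_1,I_2,\dots$ of $\mu_n$-mass at most 2, all but the last having mass at least 1. Put $\lambda_n=\lambda/2$. By (3.2) and (2.2), the terms of the sum in $(\mathrm{III}_n)$ with $u\in I_a$ and $v-1\in I_{a+g}$ total at most

$$Ce^{-\lambda g/2}(2g+2)^N\mu_{n+V^n(i,j)}(I_a\cup\dots\cup I_{a+g}).$$

For fixed $g$, each time lies in at most $g+1$ of these unions. Summing over $a$ and then over $g$ proves $(\mathrm{III}_n)$.

Now let $X_s=i\in R^n$. The probability that $X_t\notin R^{n-1}$ is bounded by $(\mathrm{IV}_{n-1})$, and is zero if $n=0$. If $X_t\in R^{n-1}\setminus R^n$, let $u$ be the time of the last visit to $R^n$ before $t$, and let $v\le t$ be the time of the next visit to $R^{n-1}$. Applying $(\mathrm{II}_n)$ on $[v,t]$ gives

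$$P_{s,i}(X_t\in R^{n-1}\setminus R^n)\le C\sum_{x\in R^n}\ \sum_{y\in R^{n-1}\setminus R^n}\ \sum_{s\le u<v\le t}\tilde k_{xy}(u,v)e^{-\lambda\mu_n[u,t)}.$$

Here $w(x,y)\ge V^n(x,y)\ge1$ by (F1). By (3.2), the terms with $g\le\mu_n[u,t)<g+1$ total at most $Ce^{-\lambda g}(g+1)\max_{s\le u<t}\epsilon_u$. Summing over $g\ge0$ proves $(\mathrm{IV}_n)$. ■

For the lower bounds we write
$$p(A,B;[s,t))=\min_{i\in A}P_{s,i}(X_t\in B).$$
By the Markov property, lower bounds on $p$ over adjacent intervals can be multiplied. The next lemma shows that they can also be added over disjoint intervals.

**LEMMA 3.2.** *Assume $(\mathrm{III}_n)$ and $(\mathrm{IV}_n)$, and fix $L'$. Let $I=[s,t)$ be a late interval with $\mu_{n+1}(I)\le L'$, and let $A$ be an $n$-class.*

(i) *For $i\in A$, $\ P_{s,i}(X_t\in A,\text{ and no visit to }R^n\setminus A\text{ during }[s,t])\ge c$.*

(ii) *If $B\ne A$ is an $n$-class and $I_1,I_2,\dots$ are disjoint subintervals of $I$, then $p(A,B;I)\ge c\sum_lp(A,B;I_l)$.*

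PROOF. Since $V^n\ge1$ between different classes, $(\mathrm{III}_n)$ and $(\mathrm{IV}_n)$ show that the event in (i) fails with probability at most $C\mu_{n+1}(I)+C\max_{u\in I}\epsilon_u$. A late $I$ can be cut into a bounded number of pieces on each of which this bound is at most $1/2$. This proves (i).

For (ii), write $I_l=[s_l,t_l)$. Let $E_l$ be the event that the chain avoids $R^n\setminus A$ during $[s,s_l]$, is in $A$ at time $s_l$, and is in $B$ at times $t_l$ and $t$. These events are disjoint. Applying (i) before $s_l$ and after $t_l$ gives $P_{s,i}(E_l)\ge c\,p(A,B;I_l)$ for $i\in A$. ■

**LEMMA 3.3.** *Fix the parameters $K,\eta$ of §2, and assume $(\mathrm{III}_n)$ and $(\mathrm{IV}_n)$ for $0\le n<b$. If $J$ is a late $\delta$-hot $b$-block and $A\neq B$ are $b$-classes, then $p(A,B;J)\ge c\,\delta^{V^b(A,B)}$.*

PROOF. We may assume $V^b(A,B)<\infty$, and we use induction on $b$. For $b=0$, follow a path of exactly $M$ steps and length $V^0(A,B)$. Its probability is at least $C_1^M(\delta/K)^{V^0(A,B)}$.

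Let $b\ge1$ and $i\in A$. By (2.3) there are distinct $(b-1)$-classes $A_0,\dots,A_r$, with $i\in A_0$ and $A_r\subset B$, such that
$$\sum_{l=1}^r\big(V^{b-1}(A_{l-1},A_l)-1\big)=V^b(A,B).$$
Since $J$ is late, $\delta\le\eta/N$. So $J$ can be cut into consecutive intervals $J_1,\dots,J_r$, each containing at least $\eta/(2N\delta)$ blocks of level $b-1$ that are $\delta$-hot. By (2.5), Lemma 3.2(ii) applies with $n=b-1$. With the induction hypothesis it gives
$$p(A_{l-1},A_l;J_l)\ge c\,\delta^{V^{b-1}(A_{l-1},A_l)-1}.$$
Multiply over $l$. ■

**LEMMA 3.4.** *Let $1\le h\le d$, and assume all four statements of Proposition 3.1 for $n<h$. Then $(\mathrm I_h)$ and $(\mathrm{II}_h)$ hold.*

PROOF. We first find $L$ such that any $(h-1)$-classes $A,B$ with $V^{h-1}(A,B)=1$ satisfy

$$p(A,B;I)\ge c\quad\text{for late }I\text{ with }L\le\mu_h(I)\le L+1. \tag{3.3}$$

Suppose $h=1$. A path of length 1 from $A$ to $j\in B$ contains a step $(x,y)$ with $\alpha_{xy}=1$, $x\in A$ and $V^0(y,j)=0$. By aperiodicity,
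$$p(A,B;[u-M,u+M+1))\ge C_1^{2M+1}\epsilon_u.$$
Take $L=2$. The times $u$ for which this interval lies in $I$ have $\mu_1$-mass at least 1. Those in one residue class modulo $2M+1$ give disjoint intervals. Apply Lemma 3.2(ii) to the residue class of largest mass to obtain (3.3).

Suppose $h\ge2$. By (2.3) there are $(h-2)$-classes $A',B'$ with
$$V^{h-1}(A,A')=0,\qquad V^{h-2}(A',B')=2,\qquad V^{h-1}(B',B)=0.$$
By (F1), $A'\subset A$. Take $K,\eta,L^*$ from Lemma 2.1. Enumerate the $(h-1)$-blocks as $J_1,J_2,\dots$, put $g=\lceil L_{h-1}\rceil$, and let $\hat J_a=J_{a-g}\cup\dots\cup J_{a+g}$.

By $(\mathrm I_{h-1})$, the first $g$ blocks of $\hat J_a$ take the chain from $A$ to $A'$ with probability at least $c$. Likewise the last $g$ blocks take it from $B'$ to $B$. On the middle block we use Lemma 3.2(ii) with $n=h-2$, together with Lemma 3.3. The result is

$$p(A,B;\hat J_a)\ge c\sum_{J\subset J_a}\delta(J)^2, \tag{3.4}$$

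where $J$ ranges over $(h-2)$-blocks.

Let $L=L^*+4$. Remove from each end of $I$ a piece of $\mu_h$-mass between 1 and 2, and call the remainder $I'$. Late intervals $\hat J_a$ have $\mu_h$-mass less than 1, so those that meet $I'$ lie in $I$. By Lemma 2.1 applied to $I'$, the corresponding right sides of (3.4) sum to at least $c$. Keep the best residue class of $a$ modulo $2g+1$, and apply Lemma 3.2(ii) with $n=h-1$. This proves (3.3).

We deduce $(\mathrm I_h)$ with $L_h=N(L+1)$. If $V^h(i,j)=0$, there are $(h-1)$-classes $A_0\ni i,\ A_1,\dots,\ A_r\ni j$ with $0\le r<N$ and $V^{h-1}(A_{l-1},A_l)=1$. Cut $[s,t)$ into:

- $r$ initial intervals, each of $\mu_h$-mass in $[L,L+1]$;
- a middle interval;
- a final interval of $\mu_{h-1}$-mass in $[L_{h-1},L_{h-1}+1]$.

This is possible for late $[s,t)$, because the final interval then has $\mu_h$-mass less than 1. With probability at least $c$, the chain reaches $A_r$ during the initial intervals by (3.3), is in $A_r$ after the middle interval by Lemma 3.2(i), and ends at $j$ by $(\mathrm I_{h-1})$.

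Finally, a late interval of $\mu_h$-mass in $[1,2]$ has arbitrarily large $\mu_{h-1}$-mass. By (3.1) with $n=h-1$, the chain ends such an interval in $R^{h-1}$ with probability at least $1/2$, from any initial state. By (F2) and $(\mathrm I_h)$, a further interval of $\mu_h$-mass in $[L_h,L_h+1]$ takes it to $R^h$ with probability at least $c$. Iterating gives $(\mathrm{II}_h)$. ■

PROOF OF PROPOSITION 3.1. Aperiodicity gives $(\mathrm I_0)$ with $L_0=M$, because a path of length zero with $t-s$ steps has probability at least $C_1^{t-s}$. With (F2), iteration gives $(\mathrm{II}_0)$. Now apply Lemmas 3.1 and 3.4 alternately. ■

**4. Characterization of the schedules.** We are concerned with the two properties

$$\lim_{t\to\infty}P_{0,i}(X_t\in R^d)=1\quad\text{for all }i\in S, \tag{4.1}$$

$$\liminf_{t\to\infty}P_{0,i}(X_t=i)>0\quad\text{for all }i\in R^d. \tag{4.2}$$

Proposition 4.1 of [12] assumes TRI, (1.1) and monotonicity. It gives (4.1), and (4.2) with $\limsup$ in place of $\liminf$. The stronger form (4.2) is announced in the first remark following it.

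**PROPOSITION 4.1.** *Let the structure be aperiodic of index $M$. Suppose that $\epsilon_t\to0$, that $\sum_t\epsilon_t^d=\infty$, and that SUS$(h,M)$ holds for $2\le h\le d$. Then there are $c,C>0$ such that, for all $i$ and all $s<t$,*

$$P_{s,i}(X_t\notin R^d)\le C\exp\Big(-c\sum_{u=s}^{t-1}\epsilon_u^d\Big)+C\max_{s\le u<t}\epsilon_u. \tag{4.3}$$

*In particular (4.1) holds. If also $\sum_t\epsilon_t^{d+1}<\infty$, then (4.2) holds.*

PROOF. For large $s$, (4.3) is (3.1). For the finitely many other $s$ the maximum is bounded below, and we enlarge $C$. Letting $t\to\infty$ and then $s\to\infty$ gives (4.1).

Let $i\in R^d$, and fix a large $s\ge M$ with $\sum_{u\ge s}\epsilon_u^{d+1}\le1$. By aperiodicity, $P_{0,i}(X_s=i)\ge C_1^s$. For large $t$, choose $t'\ge s$ with $L_d\le\mu_d[t',t)\le L_d+1$. Lemma 3.2(i) on $[s,t')$ and $(\mathrm I_d)$ on $[t',t)$ give $P_{s,i}(X_t=i)\ge c$. ■

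We now come to our main result.

**PROPOSITION 4.2.** *Let $d\ge0$ be an integer and let $\{\epsilon_t\}$ be any sequence in $(0,1)$. The following are equivalent.*

(a) *Properties (4.1) and (4.2) hold for every structure satisfying TRI and every chain satisfying (2.1).*

(b) *The schedule satisfies (1.1), and SUS$(h,1)$ holds for $3\le h\le d$.*

*If the ratios $\epsilon_{t+1}/\epsilon_t$ are bounded away from $0$ and $\infty$, these statements are also equivalent to (a) with all aperiodic structures allowed.*

PROOF. Structures satisfying TRI have index 1, and SUS$(2,1)$ always holds. So (b) implies (a) by Proposition 4.1. If the ratios are bounded as stated, then for any $M$ and $K$ we have $G(h,1,K)\subset G(h,M,K')$ for some $K'$. Proposition 4.1 then applies to every aperiodic structure.

It remains to show that (a) implies (b). All our test chains have $\alpha_{ii}=0$ and

$$q_{ij}(t)=\theta\epsilon_t^{\alpha_{ij}}\quad(i\ne j),\qquad\theta=1/N. \tag{4.4}$$

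Take first two states, with $\alpha_{12}=a\ge1$ and $\alpha_{21}=\infty$. Then $1\in R^d$ exactly when $d<a$, and $P_{0,1}(X_t=1)=\prod_{u<t}(1-\epsilon_u^a/2)$. The choices $a=d+1$ and, if $d\geq 1$, $a=d$ give (1.1). In particular $\epsilon_t\to0$.

Suppose now that SUS$(h,1)$ fails for some $3\le h\le d$. We construct a chain that cannot satisfy both (4.1) and (4.2).

*Step 1: a ladder.* Put $m=h-2$ and $z=m+1$. On $\{0,1,\dots,z\}$ consider the directed graph with the following edges:

- $0\to1$, of length 2;
- $b\to b+1$, of length $b+1$, and $b\to0$, of length $b$, for $1\le b\le m$;
- $z\to0$, of length $h$.

Let $\alpha_{ij}$ be the distance from $i$ to $j$ in this graph. Then TRI holds.

We claim that for $0\le n\le m$ we have $R^n=\{0\}\cup\{n+1,\dots,z\}$, and that $V^n$ on $R^n$ is the distance in the following graph: the edge $0\to n+1$ has length 2, and each original edge leaving a state above $n$ has its length reduced by $n$. This is true for $n=0$. If it is true for some $n<m$, then all lengths are positive, and (2.3) amounts to reducing each of them by one. Only the edge $n+1\to0$ acquires length zero, so only the state $n+1$ is removed. The path $0\to n+1\to n+2$ becomes an edge of length 2. This proves the claim.

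At $n=m$ only $0$ and $z$ remain, at distance 2 in both directions. By symmetry, $R^d=\{0,z\}$.

*Step 2: bad intervals.* Fix $L,\Lambda,K\ge1$ and write $G=G(h,1,K)$. For every $s_0$ there is an interval $I=[s,t)$ with $s\ge s_0$ and

$$L\le\mu_h(I)\le L+1,\qquad\mu_h(I\cap G)\le1/K. \tag{4.5}$$

To find one, take an interval violating SUS$(h,1)$ with the constant $K+L+s_0$, delete the times before $s_0$, and shorten what is left. Below, $o(1)$ refers to $s\to\infty$ along such intervals, with $L,\Lambda,K$ fixed.

Suppose $X_s\in\{0,z\}$ and $X_t=z$. Then during $I$ the chain stays at $z$, or jumps from $z$ into $\{1,\dots,m\}$, or passes from $0$ to $z$. The jumps of the second kind have exponents at least $h+2$. Hence, by (4.1),

$$P_{0,z}(X_t=z)\le e^{-\theta L}+W+o(1),\qquad W=\sum_{s\le u<v\le t}k^d_{0z}(u,v). \tag{4.6}$$

*Step 3: only one route matters.* A passage counted in $W$ follows a *route* $0=x_0,x_1,\dots,x_r,x_{r+1}=z$, in which consecutive states differ and $x_1,\dots,x_r\in\{1,\dots,m\}$. Its jumps occur at times $u_0<\dots<u_r$ in $I$. Put $a_l=\alpha_{x_lx_{l+1}}$ and $\rho_b(u,v)=\prod_{u<\sigma<v}(1-\theta\epsilon_\sigma^b)$. The passage has probability at most

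$$\prod_{l=0}^r\theta\epsilon_{u_l}^{a_l}\ \prod_{l=1}^r\rho_{x_l}(u_{l-1},u_l). \tag{4.7}$$

By telescoping,

$$\sum_{v:\,v>u}\theta\epsilon_v^b\rho_b(u,v)\le1,\qquad\sum_{u:\,u<v}\theta\epsilon_u^b\rho_b(u,v)\le1. \tag{4.8}$$

Fix an index $k$ and a time $u_k$, and consider the terms in which $\delta=\epsilon_{u_k}$ is the largest of the $\epsilon_{u_l}$. Note that $a_l\ge x_l+1$ and $a_l\ge x_{l+1}$. Sum (4.7) over $u_r,\dots,u_{k+1}$, in this order; by the first inequality in (4.8), the sum over $u_l$ gives a factor at most $\delta^{a_l-x_l}$. Then sum over $u_0,\dots,u_{k-1}$, in this order; by the second inequality, the sum over $u_l$ gives a factor at most $\delta^{a_l-x_{l+1}}$. The total is at most $\delta^\omega$, where
$$\omega=\sum_{l=0}^r(a_l-x_l).$$
Summing over $k$ and $u_k$, the route contributes at most $(r+1)\mu_\omega(I)$ to $W$.

We have $\omega\ge r+1$. The edge lengths also give $a_0\ge x_1+1$, and $a_l\ge x_{l+1}$ for $l\ge1$. In each case equality holds only if $x_{l+1}=x_l+1$. Hence $\omega\ge z+1=h$, with equality only for the *straight* route $0,1,\dots,z$. With $\bar\epsilon=\max_{u\in I}\epsilon_u$, all other routes together contribute at most

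$$(L+1)\sum_{r\ge0}(r+1)N^r\,\bar\epsilon^{\,\max\{1,\,r+1-h\}}=o(1).$$

*Step 4: the straight route.* Consider first the terms with $\max_l\epsilon_{u_l}>\Lambda\epsilon_{u_0}$. In the preceding computation we then have $k\ge1$, and the sum over $u_0$ gives $\delta/\Lambda$ instead of $\delta$. So these terms total at most $m(L+1)/\Lambda$.

For the other terms, fix $u_0=u$. Define a Markov sequence of times $u=\tau_0<\tau_1<\dots<\tau_m$ by
$$P(\tau_b=v\mid\tau_{b-1})=\theta\epsilon_v^b\rho_b(\tau_{b-1},v),\qquad v>\tau_{b-1}.$$
These times are almost surely finite, because $\sum_v\epsilon_v^b=\infty$. The terms in question total at most

$$\epsilon_u^2\,E\prod_{b=1}^m\epsilon_{\tau_b}\mathbf 1\{\epsilon_{\tau_b}\le\Lambda\epsilon_u\}. \tag{4.9}$$

This never exceeds $\Lambda^m\epsilon_u^h$. By (4.5), the times $u\in I\cap G$ therefore contribute at most $\Lambda^m/K$.

If $u\notin G$, then $u$ is not $K$-sustained at some level $b\le m$. Let $J$ be the longest interval starting at $u$ with $\mu_b(J)\le K$. It contains fewer than $\epsilon_u^{-b}/K$ times $v$ with $\epsilon_v\ge\epsilon_u/K$. Since $P(\tau_b=v)\le\epsilon_v^b$,

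$$P\big(\tau_b\in J,\ \epsilon_u/K\le\epsilon_{\tau_b}\le\Lambda\epsilon_u\big)\le\Lambda^m/K.$$

The hazard rate of $\tau_l$ at a time $v>\tau_{l-1}$ is $\theta\epsilon_v^l$, so $E\,\mu_l(\tau_{l-1},\tau_l]=1/\theta=N$. Since $\mu_b\le\mu_l$ for $l\le b$, we get $E\,\mu_b[u,\tau_b]\le1+mN$. Markov's inequality gives

$$P(\tau_b\notin J)\le(1+mN)/K.$$

Outside these two events, the product in (4.9) is at most $\Lambda^m\epsilon_u^m/K$. So for $u\notin G$, (4.9) is at most $C\Lambda^{2m}\epsilon_u^h/K$, where $C$ depends only on $h$.

Collecting these bounds in (4.6), we obtain

$$\liminf_{t\to\infty}P_{0,z}(X_t=z)\le e^{-\theta L}+\frac{m(L+1)}\Lambda+\frac{C\Lambda^{2m}(L+1)}K.$$

Let $K\to\infty$, then $\Lambda\to\infty$, then $L\to\infty$. The left side is zero, although $z\in R^d$. This contradicts (4.2). ■

REMARKS. 1. Under TRI and for $d\le2$, monotonicity can simply be dropped from the theorem of [12]. The alternating schedule given as a counterexample in §4 of [12] has $d=2$, so it can defeat only structures that violate TRI. It fails SUS$(2,2)$, in agreement with Proposition 4.1.

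2. The necessity statement concerns the $\liminf$ form (4.2), required of all structures at once. A particular chain may tolerate more schedules. For general aperiodic structures and unrestricted ratios $\epsilon_{t+1}/\epsilon_t$, we have shown only that SUS$(h,M)$ is sufficient.

**5. Reheating in simulated annealing.** Given $\kappa>1$, call a pair of times $u<v$ a *reheating* if $\epsilon_v\ge\kappa\epsilon_u$. We say that a schedule has *square summable reheatings* if, for some $\kappa>1$,

$$\sum_k\epsilon_{v_k}^2<\infty\quad\text{for every sequence of reheatings }u_1<v_1\le u_2<v_2\le\cdots. \tag{5.1}$$

The schedules allowed in [12] have no reheatings at all once $\kappa$ is large. A schedule has finite *$p$-variation* if the sums $\sum_k|\epsilon_{t_{k+1}}-\epsilon_{t_k}|^p$ are bounded over all increasing sequences $\{t_k\}$. Finite 2-variation implies (5.1) with $\kappa=2$.

**COROLLARY 5.1.** *If $\epsilon_t\to0$ and (5.1) holds, then SUS$(h,M)$ holds for all $h\ge2$ and $M\ge1$. Hence (1.1) and (5.1) imply (4.1)–(4.3) for every aperiodic structure.*

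PROOF. As in [12], we cut time whenever the schedule has changed by a fixed factor. Let $\sigma_0=0$ and $e_k=\epsilon_{\sigma_k}$, and let $\sigma_{k+1}$ be the first $t>\sigma_k$ with $\epsilon_t\notin(e_k/\kappa,\kappa e_k)$. Either $e_{k+1}\le e_k/\kappa$, or $(\sigma_k,\sigma_{k+1})$ is a reheating. By (5.1),
$$\sum_{k\le n}e_k^2\le C+\kappa^{-2}\sum_{k\le n}e_k^2\quad\text{for all }n,$$
so $\sum_ke_k^2<\infty$.

Let $t\in[\sigma_k,\sigma_{k+1})$ be at distance at least $M+1+e_k^{2-h}$ from both endpoints. For $1\le b\le h-2$, the $\lceil e_k^{-b}\rceil$ times starting at $t$ satisfy (2.4) with $K=2\kappa^h$. Also $\epsilon_s\ge\epsilon_t/\kappa^2$ for $|s-t|<M$. Thus $t\in G(h,M,K)$. The remaining times have total $\mu_h$-mass at most

$$\sum_k2\big(M+2+e_k^{2-h}\big)(\kappa e_k)^h\le C\sum_ke_k^2<\infty.$$

Enlarging $K$ gives SUS$(h,M)$. ■

Now consider the annealing algorithm with an integer valued cost $U$, an irreducible proposal kernel $Q$ and temperatures $T_t>0$:

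$$q_{ij}(t)=Q(i,j)\,\epsilon_t^{(U(j)-U(i))^+}\quad(j\ne i),\qquad\epsilon_t=e^{-1/T_t}.$$

Assume *weak reversibility*: for every $E$, if $j$ can be reached from $i$ along a $Q$-path of states of cost at most $E$, then so can $i$ from $j$. The *depth* of a nonoptimal state $i$ is the least $D$ such that a state of lower cost can be reached from $i$ through states of cost at most $U(i)+D$. Let $d^*$ be the largest depth, and assume $d^*\ge1$. Let $S^*$ be the set of global minima.

Hajek's theorem [8] states that, if $T_t$ is nonincreasing and tends to zero, then

$$\lim_{t\to\infty}P_{0,i}(X_t\in S^*)=1\ \text{ for all }i\quad\Longleftrightarrow\quad\sum_te^{-d^*/T_t}=\infty. \tag{5.2}$$

**COROLLARY 5.2.** *The equivalence (5.2) holds whenever $T_t\to0$ and $\{e^{-1/T_t}\}$ has square summable reheatings.*

PROOF. Since $\sup_t\epsilon_t<1$, each $q_{ii}(t)$ is either identically zero or bounded away from zero. The latter holds if $i$ has an uphill proposal. So (2.1) holds, with a structure that does not depend on the schedule.

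The cost is constant on each 0-class. A 0-class with no uphill proposal would be closed under $Q$, hence equal to $S$, which is impossible as $d^*\ge1$. Each 0-class therefore contains a state with $\alpha_{ii}=0$, and the structure is aperiodic.

For $n\ge0$, apply both Hajek's theorem and Corollary 5.1 to the monotone schedule $(t+2)^{-1/(n+1/2)}$. This shows that $R^n\subset S^*$ exactly when $n\ge d^*$.

Return to the given schedule. If $\sum_t\epsilon_t^{d^*}=\infty$, Proposition 4.1 gives convergence to $R^{d^*}\subset S^*$. Otherwise (1.1) holds for some $d<d^*$, and (4.2) applies to a state of $R^d\setminus S^*$. ■

Square summability cannot be replaced by any weaker restriction on the size of the peaks. Say that a schedule has *bursts of heights $\{\delta_n\}$* if it is obtained from a nonincreasing schedule by inserting, for each $n$, at most one run of constant value $\delta_n$.

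**PROPOSITION 5.1.** *Let $\delta_n\in(0,1)$, $n\geq 1$, satisfy $\delta_n\to0$ and $\sum_n\delta_n^2=\infty$.*

(i) *For every $d\ge3$, some schedule with bursts of heights $\{\delta_n\}$ satisfies (1.1), while (4.1) fails for a three state chain satisfying TRI.*

(ii) *For some schedule with bursts of heights $\{\delta_n\}$ and $T_t\to0$, (5.2) fails for a four state annealing algorithm with symmetric $Q$.*

PROOF. Put $\gamma_n=2^{-n}\min_{j\le n}\delta_j$.

(i) Choose successive finite sets of indices $F_1,F_2,\dots$ such that $\delta_n\le1/k$ on $F_k$ and $1\le\sum_{n\in F_k}\delta_n^2\le2$. For each $n\in F_k$ in turn, the schedule runs a burst of $\ell_n=\lceil\delta_n^{2-d}/k\rceil$ steps at $\delta_n$, followed by a rest of $\lceil n\gamma_n^{2-d}\rceil$ steps at $\gamma_n$.

We have $1/k\le\ell_n\delta_n^{d-2}\le2/k$. So the bursts indexed by $F_k$ have total $\mu_d$-mass at least $1/k$ and total $\mu_{d+1}$-mass at most $4/k^2$. The rest with index $n$ has $\mu_{d-2}$-mass at least $n$ and $\mu_{d-1}$-mass at most $2n2^{-n}$. Hence (1.1) holds.

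Take the chain (4.4) on $\{0,1,2\}$ in which state 2 is absorbing and
$$\alpha_{01}=\alpha_{12}=d-1,\qquad\alpha_{10}=d-2,\qquad\alpha_{02}=2d-2.$$
It satisfies TRI. From (2.3) we get $R^{d-2}=\{0,2\}$ and $V^{d-2}(0,2)=2$, so $R^d=\{2\}$.

Suppose the chain is at 0 when burst $n$ begins. It is again at 0 when the following rest ends, unless it reaches 2 during the burst, moves upward during the rest, or stays at 1 throughout the rest. These events have total probability at most

$$2(\ell_n\delta_n^{d-1})^2+2n2^{-n}+e^{-n/3}.$$

The first term sums over $F_k$ to at most $16/k^2$, so these bounds are summable. Since $q_{00}(t)\ge1/3$, the chain can stay at 0 during any initial period. Thus, with positive probability, it never reaches 2.

(ii) Take four states on a line, with costs $1,2,3,0$ in this order. Propose a step to the left or right with probability $1/2$ each, holding at the ends. Then $d^*=2$. For each $n$, run one step at $\delta_n$ and then $n$ steps at $\gamma_n$. This gives $\sum_t\epsilon_t^2=\infty$.

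A chain that begins round $n$ at the state of cost 1 also ends it there, except with probability at most $(n+1)2^{-n}$. As in (i), with positive probability it is at that state at the end of every round. ■

With $\delta_n=(n+1)^{-1/2}$, these schedules have finite $p$-variation for every $p>2$.

We close by relating these results to the literature. The sets $R^n$ and the induction over time scales are taken from [12], and the underlying picture is the cycle hierarchy of Freidlin and Wentzell [6]. Measuring the escape from a trap of depth $n$ by $\sum\epsilon_t^n$ goes back to Hajek [8]. The composition of passage kernels with exponential tails in Lemma 3.1 is in the spirit of Catoni [2, 3] and Trouvé [11], who obtained large deviation estimates and optimal convergence exponents for decreasing temperatures; see [7] for a recent application.

For chains with transition probabilities of the order of powers of $\epsilon_t$, Connors and Kumar [5] developed a theory of recurrence orders, and Niemiro and Pokarowski [10] described the tail $\sigma$-field. In continuous time, Chiang and Chow [4] found precise asymptotics of the law under a regularity condition on the schedule, and Miclo [9] studied inhomogeneous exit problems. These works give finer information than (4.1)–(4.3) for the schedules they treat. Anily and Federgruen [1] give convergence conditions for general acceptance probabilities, but these do not identify the critical exponent.

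To our knowledge, the earlier convergence theorems that reach the critical exponent require a schedule that is monotone, monotone up to a constant factor, or slowly varying. Proposition 4.2 replaces such hypotheses by a necessary and sufficient one, and Corollary 5.1 and Proposition 5.1 give the exact restriction on the peaks of the reheatings.

### References

[1] Anily, S. and Federgruen, A. (1987). Simulated Annealing Methods with General Acceptance Probabilities. *J. Appl. Probab.* **24** 657–667.

[2] Catoni, O. (1992). Rough Large Deviation Estimates for Simulated Annealing: Application to Exponential Schedules. *Ann. Probab.* **20** 1109–1146.

[3] Catoni, O. (1999). Simulated Annealing Algorithms and Markov Chains with Rare Transitions. *Séminaire de Probabilités* **33** 69–119.

[4] Chiang, T.-S. and Chow, Y. (1989). A Limit Theorem for a Class of Inhomogeneous Markov Processes. *Ann. Probab.* **17** 1483–1502.

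[5] Connors, D. P. and Kumar, P. R. (1989). Simulated Annealing Type Markov Chains and Their Order Balance Equations. *SIAM J. Control Optim.* **27** 1440–1461.

[6] Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems.* Springer-Verlag, New York.

[7] Fukushima-Kimura, B. H. and Sakai, A. (2026). Ground-State Search MCMC Methods Incorporating Parallel Trials. arXiv:2612.44543.

[8] Hajek, B. (1988). Cooling Schedules for Optimal Annealing. *Math. Oper. Res.* **13** 311–329.

[9] Miclo, L. (1996). Sur les problèmes de sortie discrets inhomogènes. *Ann. Appl. Probab.* **6** 1112–1156.

[10] Niemiro, W. and Pokarowski, P. (1995). Tail Events of Some Nonhomogeneous Markov Chains. *Ann. Appl. Probab.* **5** 261–293.

[11] Trouvé, A. (1996). Rough Large Deviation Estimates for the Optimal Convergence Speed Exponent of Generalized Simulated Annealing Algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **32** 299–348.

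[12] Tsitsiklis, J. N. (1989). Markov Chains with Rare Transitions and Simulated Annealing. *Math. Oper. Res.* **14** 70–90.
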